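# Reverse hypercontractivity across zero for strongly reversible quantum semigroups: log-Euclidean means and a triangle inequality after noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which non-commutative $p$-means a quantum Markov semigroup can carry from a positive exponent to a negative one. The weighted norms used by Beigi, Datta and Rouzé can jump at $p=0$, and their reverse hypercontractivity inequality is known to fail across this point. We show that these norms are envelopes of a family of log-Euclidean means that are analytic in $p$. For finite-dimensional primitive semigroups that are strongly reversible (GNS-symmetric), we prove reverse hypercontractivity of the whole family, for all exponents below one and in the classical time. This statement is equivalent to the $1$-log-Sobolev inequality with the same constant. Next we show that a primitive reversible semigroup satisfies these inequalities uniformly over its tensor powers if and only if it is strongly reversible. Finally we derive a triangle inequality, with optimal constants, for the square root of the relative entropy, in which the middle state is invariant and one outer state has been evolved. We extend it to reference systems and obtain second-order continuity bounds for the relative entropy of entanglement near faithful product states.

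## 1 Introduction

Consider a reversible Markov semigroup $\{T_t\}$ on a finite set, with stationary distribution $\pi$. For $f>0$ put $\|f\|_p=(\mathbb E_\pi f^p)^{1/p}$, which at $p=0$ is read as the geometric mean. Suppose that relative entropy with respect to $\pi$ decays at rate $4\alpha$, that is, a *$1$-log-Sobolev inequality* holds with constant $\alpha$. Extending a theorem of Borell [6], Mossel, Oleszkiewicz and Sen [19] proved the *reverse hypercontractivity inequality* $\|T_tf\|_p\ge\|f\|_q$ whenever
$$t\ge0,\qquad p,q<1,\qquad 1-p\le e^{4\alpha t}(1-q).\tag{1}$$
Many applications need the range $p\le0<q$. There, for an indicator function $f$, the right hand side is a power of the measure of a set, while the left hand side limits how small $T_tf$ can be. This is how Liu, van Handel and Verdú [15] obtain second-order converses in information theory.

**Quantum reverse hypercontractivity inequalities:** Cubitt, Kastoryano, Montanaro and Temme [8] treated quantum Markov semigroups (QMS) $\{\Phi_t\}$ whose invariant state is maximally mixed. For a general faithful invariant state $\sigma$, Beigi, Datta and Rouzé [3] worked with the weighted norms
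$$\|X\|_{p,\sigma}=\Big(\operatorname{tr}\big(\sigma^{\frac1{2p}}X\sigma^{\frac1{2p}}\big)^p\Big)^{1/p},\qquad X>0.\tag{2}$$
They proved a Stroock–Varopoulos inequality for *strongly reversible* semigroups, and from it deduced $\|\Phi_t(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}$ under (1).

Their argument is valid when $p$ and $q$ have the same sign. However, Wu [21, Remark 5.4] observed that the two one-sided limits of (2) at $p=0$ can differ, and that the inequality is false for $p<0<q$, already for a qubit. For primitive semigroups that are only reversible, reverse hypercontractivity holds for exponents in $(1/2,1)$ and can fail for smaller ones [22]. See [16] for Gaussian semigroups.

This raises a question that, as far as we know, has not been considered. Is the failure a property of the semigroups, or of the norms (2)? In other words, are there quantum $p$-means for which (1) suffices in the entire range, for every $\sigma$?

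### 1.1 Our results

We work in finite dimensions. For $X>0$ and $\beta\in\mathbb R$ define
$$\operatorname{Log}_\beta X:=\log\big(\sigma^{\beta/2}X\sigma^{\beta/2}\big)-\beta\log\sigma,\qquad N_{p,\beta}(X):=\Big(\operatorname{tr}e^{\log\sigma+p\operatorname{Log}_\beta X}\Big)^{1/p}.\tag{3}$$
We call $N_{p,\beta}$ a *log-Euclidean mean*. It extends analytically to $p=0$, and it is the classical $p$-mean when $X$ commutes with $\sigma$. The norms (2) are the values of this family on the two branches of the hyperbola $p\beta=1$. Lemma 1 shows that they equal $\max_\beta N_{p,\beta}$ for $p>0$ and $\min_\beta N_{p,\beta}$ for $p<0$, which explains their jump.

Our main result is Theorem 5. For a primitive, strongly reversible QMS, the $1$-log-Sobolev inequality with constant $\alpha$ is *equivalent* to
$$N_{p,\beta}\big(\Phi_t(X)\big)\ge N_{q,\beta}(X)\quad\text{for all }X>0,\ \beta\in\mathbb R\text{ and all }t,p,q\text{ satisfying (1)}.\tag{4}$$
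Taking envelopes recovers the valid part of the inequality of [3].

The case $\beta=1$ has a simple form in the Schrödinger picture. Let $D_r^\flat(\sigma\|\rho)=\frac1{r-1}\log\operatorname{tr}e^{r\log\sigma+(1-r)\log\rho}$ be the log-Euclidean Rényi divergence [18]. Then, for faithful $\rho$,
$$D^\flat_{re^{4\alpha t}}\big(\sigma\,\|\,\Phi_t^*(\rho)\big)\le D_r^\flat(\sigma\|\rho),\qquad r>0,\ t\ge0.\tag{5}$$
Proposition 7 shows that the Petz and sandwiched divergences cannot replace $D^\flat$ here.

We then turn to tensor products. For products of generalized depolarizing semigroups, (4) holds with $4\alpha=1$ (Corollary 9). Theorem 10 shows that the hypothesis of strong reversibility is necessary: a primitive reversible QMS satisfies (4) uniformly over its tensor powers exactly when it is strongly reversible.

The idea behind (4) is as follows. For a classical diffusion with generator $-\mathcal L$, the function $h=\log T_tf$ solves $\dot h=|\nabla h|^2-\mathcal Lh$. This equation links reverse hypercontractivity to Hamilton–Jacobi theory [5]. We prove that $\operatorname{Log}_\beta\Phi_t(X)$ is a supersolution of the same equation when tested against any faithful state, with the squared gradient of Carlen and Maas [7]. To do so we write the generator as a double commutator on a larger space. The required inequality is then the second derivative of Lieb's concavity theorem.

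### 1.2 Application to relative entropy

Relative entropy has no triangle inequality: $D(\omega\|\rho)$ may be infinite although $D(\omega\|\sigma)$ and $D(\rho\|\sigma)$ are small. Classical reverse hypercontractivity has well-known entropic reformulations [12, 4], obtained from the Gibbs variational principle. The means (3) obey the same principle, with Umegaki's relative entropy. Applying it at an exponent on each side of zero, we get, under the hypotheses of Theorem 5,
$$\sqrt{D\big(\omega\|\Phi_t^*(\rho)\big)}\le\frac{\sqrt{D(\omega\|\sigma)}+\sqrt{\theta\,D(\rho\|\sigma)}}{\sqrt{1-\theta}},\qquad\theta=e^{-4\alpha t},\ t>0,\tag{6}$$
for all states $\omega,\rho$. The bound depends on the semigroup only through $\alpha$, and its constants cannot be improved (Proposition 12).

Theorem 11 extends (6) to states entangled with a reference system, using the complete log-Sobolev constant. Theorem 13 deduces a second-order continuity bound. We do not recover the strong converses of [3, Section 5] for arbitrary tests; see Remark 4.

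## 2 Notations

Logarithms are natural. We write $\mathbb I$ for the identity operator, $\mathcal I$ for the identity superoperator, and $D(\rho\|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma)$. A faithful state $\sigma$ on $\mathcal H$ is fixed, and
$$\Gamma_\sigma^\beta(X)=\sigma^{\beta/2}X\sigma^{\beta/2},\qquad\Delta_\sigma(X)=\sigma X\sigma^{-1},\qquad\langle X,Y\rangle_\sigma=\operatorname{tr}\big[X^\dagger\Gamma_\sigma(Y)\big].$$

We use two trace inequalities. The first [11] says that for Hermitian $A,B$ and $r>0$,
$$\operatorname{tr}e^{A+B}\le\operatorname{tr}\big(e^{A/2r}e^{B/r}e^{A/2r}\big)^r.\tag{7}$$
For $r=1$ this is the Golden–Thompson inequality, in which equality holds if and only if $AB=BA$ [20]. The second is Lieb's theorem [13, Theorem 6]: for Hermitian $K$, the map $Y\mapsto\operatorname{tr}e^{K+\log Y}$ is concave on positive definite operators.

### 2.1 Log-Euclidean means

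For Hermitian $H$ let
$$F_p(H)=\frac1p\log\operatorname{tr}e^{\log\sigma+pH},\qquad F_0(H)=\operatorname{tr}(\sigma H),\qquad\omega_p(H)=\frac{e^{\log\sigma+pH}}{\operatorname{tr}e^{\log\sigma+pH}}.$$
Thus $\log N_{p,\beta}(X)=F_p(\operatorname{Log}_\beta X)$. Since $\operatorname{tr}\sigma=1$, the function $F_p(H)$ is real analytic in $(p,H)$, including at $p=0$. For $p\ne0$, differentiation gives
$$\frac{\partial}{\partial p}F_p(H)=\frac{D(\omega_p(H)\|\sigma)}{p^2},\qquad\frac{d}{ds}F_p(H+sK)\Big|_{s=0}=\operatorname{tr}[\omega_p(H)K].\tag{8}$$
In particular $N_{p,\beta}$ is non-decreasing in $p$. Moreover, for every state $\omega$,
$$F_p(H)=\operatorname{tr}(\omega H)-\frac1pD(\omega\|\sigma)+\frac1pD\big(\omega\|\omega_p(H)\big).\tag{9}$$
So $F_p(H)$ is the maximum of $\operatorname{tr}(\omega H)-\frac1pD(\omega\|\sigma)$ over states when $p>0$, and its minimum when $p<0$.

**Lemma 1.** *For $X>0$,*
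$$\|X\|_{p,\sigma}=\max_\beta N_{p,\beta}(X)\quad(p>0),\qquad\|X\|_{p,\sigma}=\min_\beta N_{p,\beta}(X)\quad(p<0).$$
*Both extrema are attained at $\beta=1/p$.*

*Proof.* Apply (7) with $A=(1-p\beta)\log\sigma$, $B=p\log\Gamma_\sigma^\beta(X)$ and $r=|p|$. The operator in parentheses is $\Gamma_\sigma^{1/p}(X)$ if $p>0$, and its inverse if $p<0$. In both cases we get $N_{p,\beta}(X)^p\le\|X\|_{p,\sigma}^p$. If $\beta=1/p$, then $A=0$ and equality holds. ∎

**Lemma 2** (Reverse Hölder inequality). *Let $X,Y>0$, $\beta\in\mathbb R$, $p<1$ and $\hat p=p/(p-1)$. Then*
$$\langle X,Y\rangle_\sigma\ge N_{p,\beta}(X)\,N_{\hat p,1-\beta}(Y).$$

*Proof.* Put $A=\operatorname{Log}_\beta X$ and $B=\operatorname{Log}_{1-\beta}Y$. We have $\langle X,Y\rangle_\sigma=\operatorname{tr}[\Gamma_\sigma^\beta(X)\Gamma_\sigma^{1-\beta}(Y)]$. By the Golden–Thompson inequality and (9), every state $\omega$ satisfies
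$$\log\langle X,Y\rangle_\sigma\ge F_1(A+B)\ge\operatorname{tr}(\omega A)+\operatorname{tr}(\omega B)-D(\omega\|\sigma).$$
If $p=0$, take $\omega=\sigma$. Otherwise we may assume by symmetry that $\hat p<0<p$. Take $\omega=\omega_p(A)$ and split the last term using $1=1/p+1/\hat p$. By (9), the right hand side is at least $F_p(A)+F_{\hat p}(B)$. ∎

### 2.2 Quantum Markov semigroups and log-Sobolev constants

We follow the conventions of [3]. A QMS $\Phi_t=e^{-t\mathcal L}$ consists of unital completely positive maps, and $\Phi_t^*$ denotes the Hilbert–Schmidt adjoint. The generator $\mathcal L$ is called

- *primitive* if the faithful state $\sigma$ is the only invariant state of $\{\Phi_t^*\}$;
- *$\sigma$-reversible* if it is self-adjoint for $\langle\cdot,\cdot\rangle_\sigma$, equivalently if $\Gamma_\sigma\circ\Phi_t=\Phi_t^*\circ\Gamma_\sigma$;
- *strongly $\sigma$-reversible* if it is self-adjoint for the GNS inner product $\operatorname{tr}(\sigma X^\dagger Y)$.

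Strong reversibility implies reversibility [7]. For a primitive reversible QMS, $\Phi_t^*(Y)\to\operatorname{tr}(Y)\sigma$ as $t\to\infty$.

The *$1$-log-Sobolev constant* $\alpha_1(\mathcal L)$ is the largest $\alpha$ such that all faithful states $\omega$ satisfy
$$4\alpha D(\omega\|\sigma)\le\operatorname{EP}(\omega):=\operatorname{tr}\big[\omega\,\mathcal L(\log\omega-\log\sigma)\big].\tag{10}$$
The entropy production $\operatorname{EP}(\omega)$ equals $-\frac d{dt}D(\Phi_t^*(\omega)\|\sigma)$ at $t=0$. Hence (10) is equivalent to the decay $D(\Phi_t^*(\omega)\|\sigma)\le e^{-4\alpha t}D(\omega\|\sigma)$.

The *complete* constant $\alpha_c(\mathcal L)\le\alpha_1(\mathcal L)$ is the largest $\alpha$ such that
$$4\alpha D(\omega\|\sigma\otimes\omega_R)\le\operatorname{tr}\big[\omega\,(\mathcal L\otimes\mathcal I)\big(\log\omega-\log(\sigma\otimes\omega_R)\big)\big]\tag{11}$$
for every finite-dimensional system $R$ and every faithful $\omega$ on $\mathcal H\otimes\mathcal H_R$. Gao and Rouzé [10] proved that $\alpha_c(\mathcal L)>0$ for every primitive, strongly reversible $\mathcal L$.

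## 3 A Stroock–Varopoulos inequality for log-Euclidean means

In this section we bound the growth of $N_{p,\beta}$ along the semigroup from below by an entropy production, and then integrate the bound. Primitivity is needed only for the integration.

### 3.1 The generator as a double commutator

The next lemma restates the structure theorem of Alicki [1].

**Lemma 3.** *Let $\mathcal L$ be strongly $\sigma$-reversible. There are a finite-dimensional space $\mathcal H'$, an operator $\eta>0$ on $\mathcal H'$, and a Hermitian operator $W$ on $\mathcal H\otimes\mathcal H'$ commuting with $\sigma\otimes\eta$, such that*
$$\mathcal L(X)=-\operatorname{tr}_{\mathcal H'}\big[(\mathbb I\otimes\eta)\,\partial^2(X\otimes\mathbb I)\big],\qquad\text{where }\ \partial Z:=i[W,Z].\tag{12}$$

*Proof.* By [7, Theorem 3.1] there are a finite set of operators $\{V_j\}$, closed under taking adjoints, and real numbers $\lambda_j$ such that $\Delta_\sigma(V_j)=e^{-\lambda_j}V_j$ and
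$$\mathcal L(X)=\sum_je^{-\lambda_j/2}\big(\{V_j^\dagger V_j,X\}-2V_j^\dagger XV_j\big).$$
Let $\mathcal H'=\bigoplus_j\mathbb C^2$ and
$$W=\bigoplus_j\begin{pmatrix}0&V_j^\dagger\\V_j&0\end{pmatrix},\qquad\eta=\frac12\bigoplus_j\begin{pmatrix}e^{-\lambda_j/2}&0\\0&e^{\lambda_j/2}\end{pmatrix}.$$
The relation $e^{\lambda_j/2}\sigma V_j=e^{-\lambda_j/2}V_j\sigma$ says that $W$ commutes with $\sigma\otimes\eta$.

The $j$-th summand of $-\partial^2(X\otimes\mathbb I)=[W,[W,X\otimes\mathbb I]]$ has diagonal blocks
$$\{V_j^\dagger V_j,X\}-2V_j^\dagger XV_j\qquad\text{and}\qquad\{V_jV_j^\dagger,X\}-2V_jXV_j^\dagger.$$
The first blocks contribute $\mathcal L(X)/2$ to the right hand side of (12). So do the second blocks, because $V_j^\dagger$ belongs to the set and has parameter $-\lambda_j$. ∎

For a faithful state $\omega$ write $\hat\omega=\omega\otimes\eta$. For Hermitian $A,B$ on $\mathcal H$ define
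$$G_\omega(A,B)=\int_0^1\operatorname{tr}\big[\hat\omega^{v}\,\partial(A\otimes\mathbb I)\,\hat\omega^{1-v}\,\partial(B\otimes\mathbb I)\big]\,dv.$$
This form is symmetric and positive semidefinite, and it vanishes if $A$ or $B$ is a multiple of $\mathbb I$. It is the form underlying the transport metric of [7], where the following identity also appears:
$$\operatorname{tr}[\omega\mathcal L(A)]=G_\omega(\log\omega-\log\sigma,\,A).\tag{13}$$
To verify it, note that (12) gives $\operatorname{tr}[\omega\mathcal L(A)]=\operatorname{tr}[\partial\hat\omega\;\partial(A\otimes\mathbb I)]$. By Duhamel's formula, $\partial\hat\omega=\int_0^1\hat\omega^v(\partial\log\hat\omega)\hat\omega^{1-v}dv$. Finally, $\partial\log\hat\sigma=0$, so $\partial\log\hat\omega=\partial\big((\log\omega-\log\sigma)\otimes\mathbb I\big)$.

### 3.2 Comparison with the entropy production

**Theorem 4** (Log-Euclidean Stroock–Varopoulos inequality). *Let $\mathcal L$ be strongly $\sigma$-reversible. Let $X>0$, $\beta\in\mathbb R$ and $H_t=\operatorname{Log}_\beta\Phi_t(X)$. Then every faithful state $\omega$ satisfies*
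$$\operatorname{tr}(\omega\dot H_t)\ge G_\omega(H_t,H_t)-\operatorname{tr}[\omega\mathcal L(H_t)].\tag{14}$$
*Consequently, for every $p\neq0$,*
$$\frac d{dt}\log N_{p,\beta}\big(\Phi_t(X)\big)\ge\frac{1-p}{p^2}\operatorname{EP}\big(\omega_p(H_t)\big).\tag{15}$$

*Remark 1.* For $p<1$ and $\beta=1/p$, inequality (15) is the comparison of the $p$- and $1$-Dirichlet forms contained in [3, Theorem 14]. The new point is that $\beta$ is free. We can therefore hold it fixed while $p$ passes through zero.

*Proof.* Since $\Phi_t(X)>0$, the semigroup property lets us assume $t=0$. For $Y>0$ and Hermitian $M$, let $J_Y(M)$ and $Q_Y(M)$ be the first and second derivatives of $s\mapsto\log(Y+sM)$ at $s=0$. Recall that
$$J_Y(M)=\int_0^\infty(Y+v)^{-1}M(Y+v)^{-1}\,dv,$$
so that $J_{cY}(cM)=J_Y(M)$ for $c>0$. Put
$$H=H_0,\qquad Y=\Gamma_\sigma^\beta(X),\qquad\widetilde Y=\hat\sigma^{\beta/2}(X\otimes\mathbb I)\hat\sigma^{\beta/2}=Y\otimes\eta^\beta.$$

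We first lift the time derivative to $\mathcal H\otimes\mathcal H'$. Let $\eta_k$ be the eigenvalues of $\eta$, and let $Z_k$ be the corresponding diagonal blocks of $\partial^2(X\otimes\mathbb I)$. By (12), $-\mathcal L(X)=\sum_k\eta_kZ_k$, and hence
$$\dot H_0=\sum_k\eta_kJ_Y\big(\Gamma_\sigma^\beta(Z_k)\big).$$
Since $W$ commutes with $\hat\sigma$, the diagonal blocks of $\partial^2\widetilde Y$ are $\eta_k^\beta\Gamma_\sigma^\beta(Z_k)$. The operator $\widetilde Y$ is block diagonal with blocks $\eta_k^\beta Y$. By the integral formula, the diagonal blocks of $J_{\widetilde Y}(\partial^2\widetilde Y)$ are therefore $J_Y(\Gamma_\sigma^\beta(Z_k))$. This proves
$$\operatorname{tr}(\omega\dot H_0)=\operatorname{tr}\big[\hat\omega\,J_{\widetilde Y}(\partial^2\widetilde Y)\big].\tag{16}$$

Next, differentiate the identity $\log(e^{isW}\widetilde Ye^{-isW})=e^{isW}(\log\widetilde Y)e^{-isW}$ once and twice at $s=0$. As $\log\widetilde Y=H\otimes\mathbb I+\beta\log\hat\sigma$, we obtain
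$$J_{\widetilde Y}(\partial\widetilde Y)=\partial(H\otimes\mathbb I),\qquad J_{\widetilde Y}(\partial^2\widetilde Y)+Q_{\widetilde Y}(\partial\widetilde Y)=\partial^2(H\otimes\mathbb I).$$
The second identity, together with (16) and (12), gives
$$\operatorname{tr}(\omega\dot H_0)=-\operatorname{tr}[\omega\mathcal L(H)]-\operatorname{tr}\big[\hat\omega\,Q_{\widetilde Y}(\partial\widetilde Y)\big].\tag{17}$$

To bound the last term consider, for small real $s$,
$$f(s)=\operatorname{tr}\exp\big(\log\hat\omega-\log\widetilde Y+\log(\widetilde Y+s\,\partial\widetilde Y)\big).$$
This function is concave by Lieb's theorem. At $s=0$ the exponent equals $\log\hat\omega$, its first derivative is $\partial(H\otimes\mathbb I)$, and its second derivative is $Q_{\widetilde Y}(\partial\widetilde Y)$. Thus Duhamel's formula gives
$$0\ge f''(0)=\operatorname{tr}\big[\hat\omega\,Q_{\widetilde Y}(\partial\widetilde Y)\big]+G_\omega(H,H).$$
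Inserting this in (17) proves (14).

Now take $\omega=\omega_p(H)$. Then $\log\omega-\log\sigma$ equals $pH$ up to a multiple of $\mathbb I$. By (13),
$$\operatorname{tr}[\omega\mathcal L(H)]=p\,G_\omega(H,H),\qquad\operatorname{EP}(\omega)=p^2\,G_\omega(H,H).$$
By (8) the left hand side of (15) is $\operatorname{tr}(\omega\dot H_0)$, so (15) follows from (14). ∎

### 3.3 Reverse hypercontractivity

**Theorem 5.** *Let $\mathcal L$ be primitive and strongly $\sigma$-reversible, and let $\alpha>0$. The following are equivalent.*

*(i) $\alpha_1(\mathcal L)\ge\alpha$.*

*(ii) For all $\beta\in\mathbb R$, $X>0$, $t\ge0$ and $p,q<1$ with $1-p\le e^{4\alpha t}(1-q)$,*
$$N_{p,\beta}\big(\Phi_t(X)\big)\ge N_{q,\beta}(X).$$

*(iii) Statement (ii) holds for $\beta=1$.*

*Proof.* Assume (i). Fix $q<1$ and set
$$p(t)=1-(1-q)e^{4\alpha t},\qquad H_t=\operatorname{Log}_\beta\Phi_t(X),\qquad g(t)=F_{p(t)}(H_t).$$
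The function $g$ is smooth on $[0,\infty)$, and $p'=-4\alpha(1-p)$. Whenever $p=p(t)\ne0$, equations (8), (15) and (10) give, with $\omega=\omega_p(H_t)$,
$$g'(t)\ge\frac{1-p}{p^2}\Big(\operatorname{EP}(\omega)-4\alpha D(\omega\|\sigma)\Big)\ge0.$$
Since $p(t)$ vanishes at most once, $g(t)\ge g(0)$ for all $t$. This is (ii) for $p=p(t)$. Larger values of $p$ follow from monotonicity in $p$.

Clearly (ii) implies (iii). Assume (iii), let $\rho$ be a faithful state and put $X=\Gamma_\sigma^{-1}(\rho)$. By reversibility,
$$\operatorname{Log}_1\Phi_t(X)=\log\Phi_t^*(\rho)-\log\sigma.\tag{18}$$
Hence $N_{1,1}(\Phi_t(X))=1$, and (8) gives
$$\log N_{1-\varepsilon,1}(\Phi_t(X))=-\varepsilon D(\Phi_t^*(\rho)\|\sigma)+O(\varepsilon^2).$$
Apply (iii) with $q=1-\varepsilon$ and $p=1-\varepsilon e^{4\alpha t}$, divide by $\varepsilon$ and let $\varepsilon\to0$. We obtain $e^{4\alpha t}D(\Phi_t^*(\rho)\|\sigma)\le D(\rho\|\sigma)$, which is equivalent to (i). ∎

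By (18) we have $\log N_{p,1}(\Phi_t(X))=-D_{1-p}^\flat(\sigma\|\Phi_t^*(\rho))$, so (iii) gives (5). The theorem also has consequences for the weighted norms, and a two-function form.

**Corollary 6.** *Let $\mathcal L$ be primitive and strongly $\sigma$-reversible, let $0<\alpha\le\alpha_1(\mathcal L)$, and let $X,Y>0$.*

*(a) Under (1),*
$$N_{p,1/q}(\Phi_t(X))\ge\|X\|_{q,\sigma}\quad\text{if }q>0,\qquad\|\Phi_t(X)\|_{p,\sigma}\ge N_{q,1/p}(X)\quad\text{if }p<0.$$
*In particular, $\|\Phi_t(X)\|_{p,\sigma}\ge\|X\|_{q,\sigma}$ if $pq>0$.*

*(b) If $t\geq 0$, $p,q<1$ and $(1-p)(1-q)\ge e^{-4\alpha t}$, then for every $\beta$,*
$$\langle X,\Phi_t(Y)\rangle_\sigma\ge N_{p,\beta}(X)\,N_{q,1-\beta}(Y).$$

*Proof.* For (a), take $\beta=1/q$ or $\beta=1/p$ in Theorem 5 and use Lemma 1. For (b), apply Lemma 2 and then Theorem 5, noting that $1-\hat p=1/(1-p)$. ∎

Part (b) takes the place of [3, Lemma 18], whose proof crosses zero when $p,q>0$.

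One may ask whether a more familiar Rényi divergence would do in (5). For $0<q<1$ and $z>0$, Audenaert and Datta [2] consider
$$\Psi_{q,z}(\rho\|\sigma)=\operatorname{tr}\big(\sigma^{\frac{1-q}{2z}}\rho^{\frac qz}\sigma^{\frac{1-q}{2z}}\big)^z.$$
Here $z=1$ is the Petz quantity, $z=q$ gives $\|\Gamma_\sigma^{-1}(\rho)\|_{q,\sigma}^q$, and $z\to\infty$ gives $N_{q,1}(\Gamma_\sigma^{-1}(\rho))^q$. The generalized depolarizing semigroup $\Phi_t^*(\rho)=e^{-t}\rho+(1-e^{-t})\sigma$ has $\alpha_1\ge1/4$ [3, Theorem 19]. So Theorem 5 at $p=0$ yields
$$D(\sigma\|\Phi_t^*(\rho))\le-\tfrac1q\log\Psi_{q,\infty}(\rho\|\sigma)\qquad\text{for }0<q\le1-e^{-t}.$$
For finite $z$, no time independent of $\sigma$ suffices. The proof is in Appendix A.

**Proposition 7.** *For all $t>0$, $q\in(0,1)$ and $z\in(0,\infty)$ there are faithful qubit states $\rho,\sigma$ with*
$$D\big(\sigma\,\|\,e^{-t}\rho+(1-e^{-t})\sigma\big)>-\tfrac1q\log\Psi_{q,z}(\rho\|\sigma).$$

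## 4 Tensorization

We now look for versions of Theorem 5 whose constants do not depend on the number of subsystems. For $1\le i\le n$ let $\mathcal L_i$ be a primitive, strongly $\sigma_i$-reversible generator on a system $A_i$. Let $\widehat{\mathcal L}_i$ be its extension by the identity to the other systems. Then $\mathcal K_n=\sum_i\widehat{\mathcal L}_i$ generates the product semigroup. It is primitive and strongly reversible with respect to $\sigma^{(n)}=\sigma_1\otimes\dots\otimes\sigma_n$, and the means (3) on the product space refer to this state.

The following lemma is known. We recall the argument, which is that of [3, Theorem 19] with a reference system added.

**Lemma 8.** *We have $\alpha_c(\mathcal K_n)\ge\min_i\alpha_c(\mathcal L_i)$. If $\mathcal L_i(X)=X-\operatorname{tr}(\sigma_iX)\mathbb I$, then $\alpha_c(\mathcal L_i)\ge1/4$.*

*Proof.* For a faithful state $\omega$ on $A^nR$ put $\pi=\sigma^{(n)}\otimes\omega_R$ and $\pi_i=\sigma_i\otimes\operatorname{tr}_{A_i}\omega$. The operator $\log\pi-\log\pi_i$ acts trivially on $A_i$, so $\widehat{\mathcal L}_i$ annihilates it. Thus the right hand side of (11) for $\mathcal K_n$ equals
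$$\sum_i\operatorname{tr}\big[\omega\,\widehat{\mathcal L}_i(\log\omega-\log\pi_i)\big]\ge4\min_j\alpha_c(\mathcal L_j)\sum_iD(\omega\|\pi_i).$$
Write $S$ for von Neumann entropy and $A^{\sim i}$ for the systems $A_j$ with $j\ne i$. The chain rule and strong subadditivity give
$$\sum_iD(\omega\|\pi_i)-D(\omega\|\pi)=S(A^n|R)_\omega-\sum_iS(A_i|A^{\sim i}R)_\omega\ge0.$$
This proves the first claim. For the second, $\widehat{\mathcal L}_i^*(\omega)=\omega-\pi_i$, so the $i$-th entropy production equals $D(\omega\|\pi_i)+D(\pi_i\|\omega)$. ∎

Together with Theorem 5 this gives the following.

**Corollary 9.** *The product semigroup satisfies (4) with $\alpha=\min_i\alpha_c(\mathcal L_i)>0$. In particular, a product $\Phi_t^{(n)}$ of generalized depolarizing semigroups with faithful invariant states satisfies*
$$N_{p,\beta}\big(\Phi_t^{(n)}(X)\big)\ge N_{q,\beta}(X),\qquad p\le q<1,\quad t\ge\log\frac{1-p}{1-q},$$
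*for all $n$, $\beta$ and $X>0$.*

Our second result on tensor products is a converse. In it, all $\mathcal L_i$ are equal to $\mathcal L$.

**Theorem 10.** *Let $\mathcal L$ be primitive and $\sigma$-reversible. The following are equivalent.*

*(i) $\mathcal L$ is strongly $\sigma$-reversible.*

*(ii) There is $\alpha>0$ such that $\Phi_t^{\otimes n}$ satisfies (4) for every $n$.*

*(iii) For some $\beta\ne1$, we have $N_{p,\beta}(\Phi_t^{\otimes2}(X))\ge N_{p,\beta}(X)$ for all $p<1$, $t\ge0$ and $X>0$.*

*If they hold, the best constant in (ii) is $\inf_n\alpha_1(\mathcal K_n)$.*

*Proof.* Corollary 9 shows that (i) implies (ii), and Theorem 5 identifies the best constant. Taking $p=q$ shows that (ii) implies (iii).

Assume (iii). By continuity it also holds for $p=1$. Put $\pi=\sigma\otimes\sigma$. For $Z>0$, the Golden–Thompson inequality gives
$$N_{1,\beta}(Z)=\operatorname{tr}e^{(1-\beta)\log\pi+\log\Gamma_\pi^\beta(Z)}\le\operatorname{tr}(\pi Z).$$
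Since $\beta\ne1$, equality holds exactly when $Z$ commutes with $\pi$. If $X>0$ commutes with $\pi$, then
$$\operatorname{tr}(\pi X)=N_{1,\beta}(X)\le N_{1,\beta}\big(\Phi_t^{\otimes2}(X)\big)\le\operatorname{tr}\big[\pi\,\Phi_t^{\otimes2}(X)\big]=\operatorname{tr}(\pi X).$$
So $\Phi_t^{\otimes2}(X)$ commutes with $\pi$. The commutant of $\pi$ is spanned by its positive definite elements. It is therefore invariant under $\Phi_t^{\otimes2}$, and hence under $\mathcal K_2$.

Let $\mathcal B_\lambda$ be the eigenspace of $\Delta_\sigma$ with eigenvalue $\lambda$. The commutant of $\pi$ is $\bigoplus_\lambda\mathcal B_\lambda\otimes\mathcal B_{1/\lambda}$. For $0\ne Z\in\mathcal B_\lambda$ it contains $Z\otimes Z^\dagger$, and therefore also
$$\mathcal L(Z)\otimes Z^\dagger+Z\otimes\mathcal L(Z^\dagger).$$
For $\mu\ne\lambda$, the component of this operator in $\mathcal B_\mu\otimes\mathcal B_{1/\lambda}$ must vanish. That component is $\mathcal L(Z)_\mu\otimes Z^\dagger$, where $\mathcal L(Z)_\mu$ is the part of $\mathcal L(Z)$ in $\mathcal B_\mu$. Hence $\mathcal L$ preserves each $\mathcal B_\lambda$, and so commutes with $\Delta_\sigma^{-1/2}$. Since $\operatorname{tr}(\sigma X^\dagger Y)=\langle X,\Delta_\sigma^{-1/2}(Y)\rangle_\sigma$, reversibility now gives (i). ∎

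*Remark 2.* The argument does not apply to $\beta=1$. We do not know which reversible semigroups satisfy (5) alone.

## 5 Application: triangle and continuity inequalities

In this section we translate reverse hypercontractivity across zero into statements that involve only the relative entropy.

### 5.1 A triangle inequality after noise

**Theorem 11.** *Let $\mathcal L$ be primitive and strongly $\sigma$-reversible, and let $R$ be a finite-dimensional system. Let $0<\alpha\le\alpha_c(\mathcal L)$; if $R$ is trivial, $0<\alpha\le\alpha_1(\mathcal L)$ suffices. Let $\rho,\tau,\omega$ be states on $\mathcal H\otimes\mathcal H_R$ with $\tau_R=\omega_R$, and put $\pi=\sigma\otimes\omega_R$. Then for $t>0$ and $\theta=e^{-4\alpha t}$,*
$$D\big(\omega\,\|\,(\Phi_t^*\otimes\mathcal I)(\rho)\big)\le D(\tau\|\rho)+\frac{\Big(\sqrt{D(\omega\|\pi)}+\sqrt{\theta D(\tau\|\pi)}\Big)^2}{1-\theta}.\tag{19}$$

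Inequality (6) is the case where $R$ is trivial and $\tau=\rho$.

*Proof.* We may assume that $\rho,\tau,\omega$ are faithful. Indeed, mix each with the same small multiple of the maximally mixed state. This keeps $\tau_R=\omega_R$ and, by joint convexity, does not increase $D(\tau\|\rho)$. The left hand side of (19) is lower semicontinuous, and $\xi\mapsto D(\xi\|\sigma\otimes\xi_R)$ is continuous, so we can pass to the limit.

We omit the factor $\mathcal I$ from the notation, and put $\rho_u=\Phi_u^*(\rho)$ and $H_u=\log\rho_u-\log\pi$. Fix $x\in(\theta,1)$ and let $p=1-1/x$ and $q=1-\theta/x$. Then $p<0<q$, and equality holds in the last condition of (1). We claim that
$$\operatorname{tr}(\tau H_0)-\frac1qD(\tau\|\pi)\le\operatorname{tr}(\omega H_t)-\frac1pD(\omega\|\pi).\tag{20}$$
Since $\operatorname{tr}(\xi H_u)=D(\xi\|\pi)-D(\xi\|\rho_u)$ for every state $\xi$, the claim reads
$$D(\omega\|\rho_t)\le D(\tau\|\rho)+\frac{D(\omega\|\pi)}{1-x}+\frac{\theta D(\tau\|\pi)}{x-\theta}.$$
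Taking the infimum over $x\in(\theta,1)$ gives (19).

If $R$ is trivial, (20) follows from Theorem 5 with $\beta=1$. Indeed, by (9) its left hand side is at most $F_q(H_0)$ and its right hand side is at least $F_p(H_t)$.

For general $R$ we join $\tau$ to $\omega$ by a curve that passes through $\pi$ when the exponent vanishes. For $0\le u\le t$ let $p(u)=1-(1-q)e^{4\alpha u}$, let $u_0$ be its zero, and put $c(u)=2/p(u)-1$. Define
$$\xi_u=\begin{cases}\Phi^*_{s(u)}(\tau),\quad s(u)=\int_0^uc(v)\,dv,&u<u_0,\\[2pt]\Phi^*_{s(u)}(\omega),\quad s(u)=-\int_u^tc(v)\,dv,&u>u_0.\end{cases}$$
On both intervals $s(u)\ge0$ and $\dot\xi_u=-c(u)\mathcal L^*(\xi_u)$. Each $\xi_u$ is faithful and has marginal $\omega_R$. The zero of $p(u)$ is simple, so $s(u)\to\infty$ and $\xi_u\to\pi$ as $u\to u_0$. Let
$$g(u)=\operatorname{tr}(\xi_uH_u)-\frac1{p(u)}D(\xi_u\|\pi).$$

The generator $\mathcal L\otimes\mathcal I$ is strongly $\pi$-reversible, so (13), (14) and (18) apply to it with $\pi$ in place of $\sigma$. Write $L=\log\xi_u-\log\pi$ and $G=G_{\xi_u}$, and suppress the argument $u$. Then
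$$\begin{aligned}g'&\ge-c\,G(L,H)+G(H,H)-G(L,H)+\frac cp\,G(L,L)-\frac{4\alpha(1-p)}{p^2}D(\xi\|\pi)\\&=G\Big(H-\frac Lp,\,H-\frac Lp\Big)+\frac{1-p}{p^2}\Big(G(L,L)-4\alpha D(\xi\|\pi)\Big).\end{aligned}$$
By (13), $G(L,L)$ is the right hand side of (11) at $\xi$. Hence $g'\ge0$ on both intervals.

For $u<u_0$ we have $g(u)\le\operatorname{tr}(\xi_uH_u)$, and for $u>u_0$ the reverse inequality holds. Letting $u\to u_0$ from each side gives $g(0)\le\operatorname{tr}(\pi H_{u_0})\le g(t)$, which is (20). ∎

*Remark 3.* Taking $\omega=\sigma$ in (6) reverses the arguments of the relative entropy. Replacing $\omega$ by $\Phi_t^*(\omega)$ compares two evolved states. The results are
$$D\big(\sigma\|\Phi_t^*(\rho)\big)\le\frac{D(\rho\|\sigma)}{e^{4\alpha t}-1},\qquad D\big(\Phi_t^*(\omega)\|\Phi_t^*(\rho)\big)\le\frac{\big(\sqrt{D(\omega\|\sigma)}+\sqrt{D(\rho\|\sigma)}\big)^2}{e^{4\alpha t}-1}.$$

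Tensor powers of the qubit depolarizing semigroup with invariant state $\mathbb I/2$ have $\alpha_1\ge1/2$ [3, Corollary 16 and Theorems 21, 25]. They show that the constants in (6) are optimal for every $\theta$. The proof is in Appendix B.

**Proposition 12.** *For these semigroups take $\alpha=1/2$, and fix $t,a,b>0$. There is a sequence of pairs of multi-qubit states $\omega,\rho$ along which $D(\omega\|\sigma)/D(\rho\|\sigma)\to a^2/b^2$ and the ratio of the two sides of (6) tends to $1$.*

### 5.2 Second-order continuity bounds

Let $\nu_i$ be a faithful state on $A_i$. Let $\mathcal F$ be a non-empty convex set of states on $A^n$ such that $\nu_i\otimes\operatorname{tr}_{A_i}\rho\in\mathcal F$ for all $\rho\in\mathcal F$ and all $i$. Write $D(\omega\|\mathcal F)=\inf_{\rho\in\mathcal F}D(\omega\|\rho)$. This is finite, because $\bigotimes_i\nu_i\in\mathcal F$.

For example, suppose that each $A_i$ is shared by two parties, $\nu_i$ is maximally mixed, and $\mathcal F$ is the set of separable states. Then $D(\omega\|\mathcal F)$ is the relative entropy of entanglement, and one can take $\gamma=\max_i\dim A_i$ below.

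**Theorem 13.** *Let $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$ be faithful, with $\sigma_i\le\gamma\nu_i$ for all $i$. For states $\omega,\tau$ on $A^n$ put $s=\sqrt{D(\omega\|\sigma)}+\sqrt{D(\tau\|\sigma)}$. Then*
$$\big|D(\omega\|\mathcal F)-D(\tau\|\mathcal F)\big|\le2s\sqrt{(\gamma-1)n}+s^2.$$

*Proof.* Let $\Phi_t$ be the product of the generalized depolarizing semigroups of the states $\sigma_i$. We bound the cost of this noise as in [15, 3]. For $\rho\in\mathcal F$,
$$\Phi_t^*(\rho)=\sum_{U\subseteq\{1,\dots,n\}}e^{-t(n-|U|)}(1-e^{-t})^{|U|}\Big(\bigotimes_{i\in U}\sigma_i\Big)\otimes\operatorname{tr}_{A_U}\rho.$$
Bounding each $\sigma_i$ by $\gamma\nu_i$ and normalizing, we find $\rho'\in\mathcal F$ with
$$\Phi_t^*(\rho)\le\big(e^{-t}+\gamma(1-e^{-t})\big)^n\rho'\le e^{(\gamma-1)nt}\rho'.$$
By operator monotonicity of the logarithm, $D(\omega\|\mathcal F)\le D(\omega\|\Phi_t^*(\rho))+(\gamma-1)nt$. By Lemma 8 we may apply Theorem 11 with $\theta=e^{-t}$. Since $(1-e^{-t})^{-1}\le1+1/t$, we get
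$$D(\omega\|\mathcal F)\le D(\tau\|\rho)+(\gamma-1)nt+\Big(1+\frac1t\Big)s^2.$$
Take the infimum over $\rho\in\mathcal F$ and $t>0$. Then exchange $\omega$ and $\tau$. ∎

The order $s\sqrt n$ cannot be improved. Let $\mathcal F$ consist of the maximally mixed state, and let $\tau=\sigma=\sigma_1^{\otimes n}$ for a qubit state $\sigma_1\ne\mathbb I/2$. Let $\omega=\omega_1^{\otimes n}$, where $\omega_1$ is obtained by moving the eigenvalues of $\sigma_1$ by a small $\delta$. Then the left hand side has order $n\delta$, while $s$ has order $\sqrt n\,\delta$.

Related bounds follow by combining the quantum Marton inequality [9] with continuity in the Wasserstein distance [9, 17]. That route loses a logarithmic factor, because at Wasserstein distance $\varepsilon n$ even the entropy can change by an amount of order $n\varepsilon\log(1/\varepsilon)$.

*Remark 4.* For a non-zero projection $P$, let $\ell(P)$ be the minimum of $D(\omega\|\sigma)$ over states supported in $P$. For such states, data processing gives $D(\omega\|\rho)\ge-\log\operatorname{tr}(\rho P)$. So Theorem 13 with $\tau=\sigma$ yields the converse bound
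$$\log\sup_{\rho\in\mathcal F}\operatorname{tr}(\rho P)\ge-D(\sigma\|\mathcal F)-2\sqrt{(\gamma-1)\,n\,\ell(P)}-\ell(P).$$
If $P$ commutes with $\sigma$, then $\ell(P)=-\log\operatorname{tr}(\sigma P)$, and this has the form of [3, Theorem 29]. In general $\ell(P)$ can be larger, so this does not prove the strong converses of [3] for arbitrary tests.

## Appendix

### A Proof of Proposition 7

Put $r=e^{-t}$. First take the pure states $\sigma=|0\rangle\langle0|$ and $\rho=|\phi\rangle\langle\phi|$, where $|\phi\rangle=\sqrt{1-x}\,|0\rangle+\sqrt x\,|1\rangle$ and $x>0$ is small. Then $\Psi_{q,z}(\rho\|\sigma)=(1-x)^z$, so the right hand side is $O(x)$.

The state $\mu=r\rho+(1-r)\sigma$ has determinant $r(1-r)x$. Its smaller eigenvalue is therefore $\lambda=r(1-r)x+O(x^2)$. Let $w$ be the squared overlap of $|0\rangle$ with the corresponding eigenvector. From
$$1-rx=\langle0|\mu|0\rangle=w\lambda+(1-w)(1-\lambda)$$
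we get $w=r^2x+O(x^2)$. Hence
$$D(\sigma\|\mu)\ge w\log\frac1\lambda=(1+o(1))\,r^2x\log\frac1x.$$
Thus the strict inequality holds for small $x$. Since $\mu>0$, both sides are continuous in $(\rho,\sigma)$ at this pair. So the inequality persists for nearby faithful states. ∎

### B Proof of Proposition 12

Put $r=e^{-t}=\sqrt\theta$, and let $M=\sum_iZ_i$ be the sum of the Pauli $Z$ operators on $n$ qubits. For small $\delta>0$, let $\omega$ and $\rho$ be maximally mixed on the eigenspaces of $M$ with eigenvalues closest to $\delta an$ and $-\delta bn$, respectively. By Stirling's formula,
$$\lim_n\tfrac1nD(\omega\|\sigma)=\tfrac12\delta^2a^2+o(\delta^2),\qquad\lim_n\tfrac1nD(\rho\|\sigma)=\tfrac12\delta^2b^2+o(\delta^2).$$

Let $\rho_t$ be the evolved state. Since $\Phi_t^{\otimes n}(e^{\lambda M})=\prod_i(\cosh\lambda+r\sinh\lambda\,Z_i)$, we have
$$\lim_n\tfrac1n\log\operatorname{tr}(\rho_te^{\lambda M})=\tfrac12\log\big(1+(1-r^2)\sinh^2\lambda\big)-\delta b\operatorname{artanh}(r\tanh\lambda).$$
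All operators involved commute, so the classical variational formula gives
$$D(\omega\|\rho_t)\ge\lambda\operatorname{tr}(\omega M)-\log\operatorname{tr}(\rho_te^{\lambda M}).$$
Choosing $\lambda=\delta(a+rb)/(1-r^2)$ yields
$$\liminf_n\tfrac1nD(\omega\|\rho_t)\ge\frac{\delta^2(a+rb)^2}{2(1-r^2)}+o(\delta^2).$$
This matches the upper bound (6) when we let $n\to\infty$ and then $\delta\to0$. The choice of opposite Hamming spheres is the usual extremal example for Borell's inequality; compare [14]. ∎
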